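# Hiding the Codebook from the Decoder's Measurements: Half the Shannon Capacity and a Square-Root Law for Quantum Robust Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A content owner wants a second party to recognize noisy copies of $M$ signals without learning the signals. Classical hash values cannot achieve this, since they must disclose about $\log M$ nats per signal. We show that quantum hash values can, and we determine the limits. The signals are independent length-$n$ codewords with a common law over a finite alphabet. Leakage is the largest mutual information that the decoder can extract by a measurement.

For arbitrary codeword laws and channels, consider the rates at which both the error probability and the total leakage about all untransmitted codewords vanish. Their supremum is exactly half the spectral inf-information rate. Optimized over the codeword law, it is half the Shannon capacity.

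For i.i.d. symbols and a memoryless channel, we then require that the decoder learn nothing beyond the message and the channel output, even about the transmitted codeword. The capacity becomes half the Gács–Körner common information. If the common information is zero and $I(X;Y)>0$, the least leakage is $\Theta((\log M)^2/n)$ for large $M\le e^{nR}$, for any fixed $R<I(X;Y)/2$. Such zero-knowledge decoding is then possible exactly when $\log M=o(\sqrt n)$. All converses allow joint encodings of the whole codebook in any finite dimension.

## I. Introduction

We study communication with a decoder that is not told the encoder's codebook. Altuğ, Mıhçak, Özyeşil and Monga [1] introduced this problem as a model of *robust signal hashing*. A party A owns $M$ valuable signals, which form the encoder's codebook. It hires a party B to search for pirated copies and gives B only hash values, which form the decoder's codebook. When a distorted copy appears, B must name the original. In [1], the hash values come from i.i.d. codewords through a memoryless perturbation $p(u|x)$, and the capacity is $\max_{p(x)}I(U;Y)$. Codewords with memory, channels with memory and arbitrary maps between the codebooks are left open there.

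The asymmetry is meant to provide privacy, but [1] does not quantify privacy. In fact, every classical hash that permits reliable decoding discloses about $M\log M$ nats or more (Proposition 2.1). Intuitively, B can run a classical decoder on every possible input. A quantum state cannot be interrogated in this way, because measurements disturb it. We therefore allow the decoder's codebook to be a quantum system. We ask how many signals can be identified if no measurement by B is to reveal anything about the codebook.

We first relate this question to earlier work. The formula $I(U;Y)$ also appears in biometric identification [2]. The tradeoff with storage was found in [3], and universal decoders for sources and channels with memory in [4]. Privacy leakage in classical biometric systems is studied in [5], [6]. Entropic security [7] is a weaker classical guarantee, under which the mutual information remains large.

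On the quantum side, we rely on information locking [8]–[10]. The closest result is the *hiding fingerprint* of Gavinsky and Ito [11], see also [12]. It tests one $n$-bit string for exact equality with $O(\log n)$ qubits, with polynomially small error and leakage. The lower bound of [11] decays exponentially in the number of qubits, so it does not restrict large hashes. Our problem has noisy queries, exponentially many codewords and unrestricted hash size. Noise also raises a question that equality testing does not have, because after a match the original still contains secrets that the copy lacks.

Several of our tools have known origins.

- The first construction uses random mixed states and a net argument, as in [9], [11].
- The converses use the pretty good measurement [13]. Its marginals are again pretty good measurements, a fact exploited in [14], [15].
- The second construction uses anticommuting observables, whose uncertainty relations [16] have been applied to probabilistic one-time programs [17]. It masks them with a random word of a linear code, in the spirit of [6], [7].

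**Main Results:** We assume throughout that

(i) the signal and channel alphabets are finite;

(ii) the codewords are independent of one another and have a common, known law;

(iii) leakage is accessible information, that is, mutual information with the outcome of B's best measurement. B is computationally unbounded and may choose the measurement after seeing the message and the channel output.

We prove the following, which to our knowledge are the first capacity theorems for this problem.

(i) *Private capacity* (Theorem 3.1). Allow arbitrary memory within codewords and in the channel, and let $\underline I$ be the spectral inf-information rate. At rate $0<R<\underline I$, the optimal exponent of the total leakage about the untransmitted codewords is $2R-\underline I$. The capacity with vanishing leakage is $\underline I/2$. For classical hashes it is zero.

(ii) *Zero-knowledge capacity* (Theorem 4.1(i)). For memoryless sources and channels, if the transmitted codeword is protected as well, the capacity is half the Gács–Körner common information.

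(iii) *Square-root law* (Theorem 4.1(ii)). If that common information is zero and $I(X;Y)>0$, the least leakage about the entire codebook is $\Theta((\log M)^2/n)$ for large $M\le e^{nR}$, where $R<I(X;Y)/2$ is fixed.

(iv) *Binary symmetric case* (Theorem 4.4). For uniform bits, crossover probability $(1-\theta)/2$ and $1\ll\log M\ll n$, the constant in (iii) lies between $2(1-\theta^2)^2/\theta^4$ and $2/\theta^4$. The ratio of these bounds tends to one as the channel becomes very noisy.

Section II formulates the problem. Section III treats the untransmitted codewords, and Section IV treats zero-knowledge decoding. Section V concludes. The lemmas are proved in the appendices.

## II. Notation and Problem Statement

### A. Notation

Vectors are set in boldface, and $[M]=\{1,\dots,M\}$. Logarithms are natural, $h(\cdot)$ is the binary entropy, and
$$\phi(t)\triangleq t\log t-t+1\ge0 .$$
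Quantum systems are finite-dimensional, and $\mathbb 1$ is the identity operator. A *measurement* is a finite family of positive semidefinite operators summing to $\mathbb 1$. When quantum systems are involved, $H$, $I$ and $D$ are the von Neumann quantities. The *accessible information* $I_{\rm acc}$ of an ensemble $\{p(x),\rho_x\}$ is the supremum of $I(X;Z)$ over measurements of $\rho_X$ with outcome $Z$.

For a state $\sigma$ and Hermitian operators $\tau,\tau'$ supported within its support, put
$$\langle\tau,\tau'\rangle_\sigma\triangleq\operatorname{tr}\big(\sigma^{-1/2}\tau\sigma^{-1/2}\tau'\big),\qquad\|\tau\|_\sigma^2\triangleq\langle\tau,\tau\rangle_\sigma .$$
This is an inner product, and $\langle\tau,\sigma\rangle_\sigma=\operatorname{tr}\tau$.

The *pretty good measurement* (PGM) of an ensemble with average state $\sigma$ has operators $p(x)\sigma^{-1/2}\rho_x\sigma^{-1/2}$, completed arbitrarily on the kernel of $\sigma$. Its outcome $\hat X$ satisfies
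$$\Pr(X=x,\hat X=x')=p(x)p(x')\langle\rho_x,\rho_{x'}\rangle_\sigma.\tag{1}$$

We shall use the following standard facts.

*Lemma 2.1:* Assume that all operators have the supports required by the norms below.

(i) If $0\le E\le\mathbb 1$, then $\operatorname{tr}(E\tau)\le\sqrt{\operatorname{tr}(E\sigma)}\,\|\tau\|_\sigma$.

(ii) For states $\rho$ and $\sigma$, $D(\rho\|\sigma)\le\|\rho-\sigma\|_\sigma^2$.

(iii) If $\sigma\ge\beta\sigma'$ with $\beta>0$, then $\|\tau\|_\sigma^2\le\beta^{-1}\|\tau\|_{\sigma'}^2$.

(iv) $I_{\rm acc}\le\sup_\psi D(p_\psi\|p)$, where $\psi$ ranges over unit vectors and $p_\psi(x)\propto p(x)\langle\psi|\rho_x|\psi\rangle$.

(v) The accessible information of a tensor product of ensembles with independent labels is at most the sum of their accessible informations. This remains true if a system in a fixed state is appended.

*Proof:* See Appendix I. ■

### B. Problem Statement

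Fix finite alphabets $\mathcal X,\mathcal Y$. For each $n$, fix a codeword law $p(\mathbf x)$ on $\mathcal X^n$ and a channel $p(\mathbf y|\mathbf x)$ into $\mathcal Y^n$. Symbols and sequences of probability zero are discarded. The information density is $\imath(\mathbf x;\mathbf y)\triangleq\log[p(\mathbf x|\mathbf y)/p(\mathbf x)]$. We write $\imath$ for its value at a random codeword and its channel output.

*Definition 2.1:* An $(M,n)$ *asymmetric code* has the following components:

(i) an encoder codebook $\mathcal C_X=(\mathbf X(1),\dots,\mathbf X(M))$ of independent codewords with law $p(\mathbf x)$;

(ii) a hash, which assigns to each realization $c$ of $\mathcal C_X$ a state $\rho_c$ of a system $U$, the decoder codebook;

(iii) a decoder, which assigns to each $\mathbf y$ a measurement $\{E_{w|\mathbf y}\}_{w=0}^M$ on $U$, with outcome $\hat W$.

The message $W$ is uniform on $[M]$ and independent of $\mathcal C_X$. The channel turns $\mathbf X(W)$ into $\mathbf Y$. Given $\mathcal C_X=c$, the state of $U$ is $\rho_c$, whatever $(W,\mathbf Y)$ may be. The error probability $P_e\triangleq\Pr(\hat W\ne W)$ includes the average over $\mathcal C_X$.

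A hash is *classical* if all $\rho_c$ are diagonal in one basis. It is *separate* if $\rho_c=\bigotimes_w\rho_{\mathbf x(w)}$. The perturbation of [1] is both classical and separate.

*Definition 2.2:* A *strategy* for B assigns a measurement on $U$ to each pair $(w,\mathbf y)$. Let $Z$ be its outcome, and let $\mathcal C_X^{-W}$ be the codebook without $\mathbf X(W)$. With suprema over strategies, define
$$L\triangleq\sup I(\mathcal C_X^{-W};Z\,|\,W,\mathbf Y),\qquad L_{\rm zk}\triangleq\sup I(\mathcal C_X;Z\,|\,W,\mathbf Y).$$

By the chain rule,
$$L\le L_{\rm zk}\le L+n\log|\mathcal X|.\tag{2}$$

*Definition 2.3:* The *private capacity* $C_{\rm priv}$ is the supremum of the rates $R\ge0$ for which some sequence of $(\lceil e^{nR}\rceil,n)$ codes has $P_e\to0$ and $L\to0$. The *zero-knowledge capacity* $C_{\rm zk}$ is defined in the same way with $L_{\rm zk}$ in place of $L$.

*Remark 2.1:*

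(i) Both leakages are totals. They are divided neither by $n$ nor by $M$. The map $c\mapsto\rho_c$ is public, and there is no secret key.

(ii) By Pinsker's inequality, every classical output of B can be simulated from $(W,\mathbf Y)$ alone. The simulation is within total variation distance $\sqrt{L_{\rm zk}/2}$, jointly with the codebook. This is the sense of "zero-knowledge".

(iii) A bound on accessible information need not survive arbitrary side information received before the measurement [10], [18]. Remarks 3.1 and 4.2 describe further side information that our codes do tolerate.

The next lemma is the starting point of all our converses.

*Lemma 2.2:* Every code satisfies
$$(1-P_e)\log M-\log2\le I(\mathbf Y;U|W)\le\frac1M\sum_wI(\mathbf X(w);U).\tag{3}$$
If $Z$ is the outcome of a measurement that does not depend on $(W,\mathbf Y)$, then
$$L\ge\frac{M-1}{M}\sum_wI(\mathbf X(w);Z).\tag{4}$$

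*Proof:* See Appendix I. ■

*Proposition 2.1:* Every classical hash has $L\ge(M-1)\big((1-P_e)\log M-\log2\big)$.

*Proof:* B can read $U$. Take $Z=U$ in (4) and apply (3). ■

Inequality (3) also shows that the quantum mutual information $I(\mathcal C_X;U)$ of a reliable code is large. Privacy in that stronger sense is impossible.

## III. Privacy of the Untransmitted Codewords, General Case

In this section, the codeword laws and channels may have arbitrary memory. The spectral inf-information rate [19] is
$$\underline I\triangleq\sup\{r:\Pr(\imath<nr)\to0\}\in[0,\log|\mathcal X|].$$
It equals $I(X;Y)$ in the memoryless case. Its supremum over sequences of codeword laws is the Shannon capacity of the channel [19].

*Theorem 3.1:* (Coding Theorem With a Private Codebook) For $0<R<\underline I$,
$$\min\ \limsup_{n\to\infty}\frac1n\log L=2R-\underline I,\tag{5}$$
where the minimum is over sequences of $(\lceil e^{nR}\rceil,n)$ codes with $P_e\to0$. It is attained by separate hashes with $O(n)$ qubits per codeword. Moreover,
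$$C_{\rm priv}=\underline I/2 .$$
In particular, the supremum of $C_{\rm priv}$ over codeword laws is half the Shannon capacity.

The theorem follows from two bounds that hold at every blocklength.

### A. Achievability

*Theorem 3.2:* (Achievability) Let $\gamma>0$, $\delta\in(0,1)$ and $b\triangleq\gamma+\log(28|\mathcal X|^n)$. Suppose that $192\,bM\le\delta e^\gamma$. Then there is an $(M,n)$ code with a separate hash, of dimension $\lceil|\mathcal X|^ne^\gamma\rceil$ per codeword, such that
$$P_e\le\Pr(\imath<\gamma)+\delta,\qquad L\le\frac{24\,b^2}{\delta}M^2e^{-\gamma}.$$

The hash uses a family of subspaces with which no vector is unusually well aligned overall.

*Lemma 3.1:* Let $K\le N$, and let at most $K$ integers $r_x\in[N]$ be given. There are orthogonal projectors $P_x$ on $\mathbb C^N$, of ranks $r_x$, such that every unit vector $\psi$ satisfies
$$\sum_x\Big(\|P_x\psi\|-\sqrt{r_x/N}\Big)^2\le4\log(28K).$$

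*Proof:* See Appendix II. ■

*Proof of Theorem 3.2:* Put $K=|\mathcal X|^n$, $N=\lceil Ke^\gamma\rceil$ and $\kappa=\delta e^\gamma/(3M)$. By assumption, $\kappa\ge64b$.

**Encoding:** Give each sequence a rank essentially proportional to its probability,
$$r_{\mathbf x}=\min\{N,\lceil\kappa p(\mathbf x)N\rceil\}.$$
Take the projectors of Lemma 3.1, and hash each codeword $\mathbf x$ to $\rho_{\mathbf x}=P_{\mathbf x}/r_{\mathbf x}$.

For a unit vector $\psi$, let $\ell(\mathbf x)=N\langle\psi|\rho_{\mathbf x}|\psi\rangle\in[0,N]$. Then
$$\mathbb E\big(\sqrt{\ell(\mathbf X)}-1\big)^2\le\frac1\kappa\sum_{\mathbf x}\Big(\|P_{\mathbf x}\psi\|-\sqrt{r_{\mathbf x}/N}\Big)^2\le\frac{4b}\kappa\le\frac1{16},\tag{6}$$
where the first inequality holds because $\ell(\mathbf x)=1$ if $r_{\mathbf x}=N$, and $p(\mathbf x)N/r_{\mathbf x}\le1/\kappa$ otherwise. The triangle inequality in $L^2(p)$ now gives
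$$1/2\le\mathbb E\,\ell(\mathbf X)\le2.\tag{7}$$
Since $\psi$ was arbitrary, $\mathbb E\rho_{\mathbf X}\le(2/N)\mathbb 1$.

**Decoding:** Let $\mathcal A_{\mathbf y}=\{\mathbf x:\imath(\mathbf x;\mathbf y)\ge\gamma\}$. Let $\Pi_{\mathbf y}$ project onto the span of the ranges of the $P_{\mathbf x}$ with $\mathbf x\in\mathcal A_{\mathbf y}$. The decoder measures $\{\Pi_{\mathbf y},\mathbb 1-\Pi_{\mathbf y}\}$ on each of the $M$ factors. If exactly one factor yields $\Pi_{\mathbf y}$, it outputs that index. Otherwise it outputs $0$.

**Analysis of the Probability of Error:** If $\mathbf X(W)\in\mathcal A_{\mathbf Y}$, factor $W$ passes with certainty. Since $p(\mathcal A_{\mathbf y})\le e^{-\gamma}$,
$$\operatorname{rank}\Pi_{\mathbf y}\le\kappa Ne^{-\gamma}+K\le(\kappa+1)Ne^{-\gamma}.$$
Every other factor is independent of $\mathbf Y$ and has average state at most $(2/N)\mathbb 1$. It passes with probability at most $2(\kappa+1)e^{-\gamma}\le3\kappa e^{-\gamma}=\delta/M$. The union bound gives the claim on $P_e$.

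**Analysis of the Leakage:** We first note that
$$\phi(t)=\int_1^{\sqrt t}4u\log u\,du\le(2+\log N)(\sqrt t-1)^2,\qquad0\le t\le N.\tag{8}$$
This follows from $u\log u\le(u-1)(1+\log u)$ for $u\ge1$, and $-u\log u\le1-u$ for $u\le1$. Also $2+\log N\le b$. Hence
$$D(p_\psi\|p)=\frac{\mathbb E\phi(\ell)-\phi(\mathbb E\ell)}{\mathbb E\ell}\le2b\cdot\frac{4b}\kappa=\frac{24b^2}{\delta}Me^{-\gamma},\tag{9}$$
where the inequality uses (6)–(8). By Lemma 2.1(iv), (9) bounds the accessible information of one factor.

Given $(W,\mathbf Y)$, the codewords remain independent, and the untransmitted ones have law $p$. Lemma 2.1(v) shows that $L$ is at most $M-1$ times the bound (9). ■

*Remark 3.1:*

(i) By (9), each individual untransmitted codeword can be hidden, with exponentially small leakage, at every rate below $\underline I$. This remains true if all the other codewords are disclosed to B.

(ii) The decoder is a projective measurement, so $U$ can be reused. By Gao's union bound [20], $Q$ independent transmissions decoded in succession are all correct with probability at least $1-4QP_e$.

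### B. Converse

*Theorem 3.3:* (Converse) Consider any $(M,n)$ code and any $\gamma$ with $\eta\triangleq1-P_e-\Pr(\imath>\gamma)>0$. Let $(\hat{\mathbf X}(1),\dots,\hat{\mathbf X}(M))$ be the outcome of the PGM for the whole codebook. Then
$$\sum_wI\big(\mathbf X(w);\hat{\mathbf X}(w)\big)\ge M(\eta^2M-2)e^{-\gamma}.\tag{10}$$
Consequently, $L\ge(M-1)(\eta^2M-2)e^{-\gamma}$.

*Proof:* Let $\sigma=\mathbb E\rho_{\mathcal C_X}$ and $\rho^w_{\mathbf x}=\mathbb E[\rho_{\mathcal C_X}|\mathbf X(w)=\mathbf x]$. Sum (1) over the other codewords and their estimates. This shows that $(\mathbf X(w),\hat{\mathbf X}(w))$ has law $p(\mathbf x)p(\mathbf x')G_w(\mathbf x,\mathbf x')$, where
$$G_w(\mathbf x,\mathbf x')=\langle\rho^w_{\mathbf x},\rho^w_{\mathbf x'}\rangle_\sigma\ge0 .$$
Both marginals equal $p$, so
$$I\big(\mathbf X(w);\hat{\mathbf X}(w)\big)=\sum_{\mathbf x,\mathbf x'}p(\mathbf x)p(\mathbf x')\,\phi\big(G_w(\mathbf x,\mathbf x')\big).\tag{11}$$
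Define the truncated posteriors and the corresponding operators
$$\mu_{\mathbf y}(\mathbf x)=p(\mathbf x|\mathbf y)\,1\{\imath(\mathbf x;\mathbf y)\le\gamma\},\qquad\tau^w_{\mathbf y}=\sum_{\mathbf x}\mu_{\mathbf y}(\mathbf x)\rho^w_{\mathbf x}.$$

Step 1: Reliable decoding forces these operators to have large norm. We have
$$\eta\le\Pr(\hat W=W,\ \imath\le\gamma)=\frac1M\sum_w\mathbb E\operatorname{tr}\big(E_{w|\mathbf Y}\tau^w_{\mathbf Y}\big)\le\frac1M\Big(\sum_w\mathbb E\|\tau^w_{\mathbf Y}\|_\sigma^2\Big)^{1/2},\tag{12}$$
where the last step uses Lemma 2.1(i), the Cauchy–Schwarz inequality and $\sum_w\operatorname{tr}(E_{w|\mathbf y}\sigma)\le1$.

Step 2: A large norm forces leakage. Let
$$Q(\mathbf x,\mathbf x')=\sum_{\mathbf y}p(\mathbf y)\mu_{\mathbf y}(\mathbf x)\mu_{\mathbf y}(\mathbf x').$$
The total mass of $Q$ is at most one. Since $\mu_{\mathbf y}(\mathbf x)\le e^\gamma p(\mathbf x)$, we also have $Q(\mathbf x,\mathbf x')\le e^\gamma p(\mathbf x)p(\mathbf x')$. The maximum of $t-\phi(t)$ over $t\ge0$ is $e-1<2$. Therefore
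$$\mathbb E\|\tau^w_{\mathbf Y}\|_\sigma^2=\sum_{\mathbf x,\mathbf x'}Q\,G_w\le2+\sum_{\mathbf x,\mathbf x'}Q\,\phi(G_w)\le2+e^\gamma I\big(\mathbf X(w);\hat{\mathbf X}(w)\big),\tag{13}$$
where the last step uses (11) and $\phi\ge0$.

Combining (12) and (13) gives (10). The bound on $L$ follows from (4). ■

*Proof of Theorem 3.1:* Let $0<R<\underline I$. A diagonal argument gives $\gamma_n$ with $\gamma_n/n\to\underline I$ and $\Pr(\imath<\gamma_n)\to0$. Theorem 3.2 with $\delta=1/n$ applies for large $n$. It gives $P_e\to0$ and $L\le e^{n(2R-\underline I)+o(n)}$.

Conversely, let $R>0$, $P_e\to0$ and $r>\underline I$. Along a subsequence, $\Pr(\imath\le nr)$ is bounded away from zero. Theorem 3.3 with $\gamma=nr$ gives $\limsup\frac1n\log L\ge2R-r$. Letting $r\downarrow\underline I$ proves (5).

Thus $L\to0$ is attainable for $R<\underline I/2$ and unattainable for $R>\underline I/2$. ■

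*Remark 3.2:* The factor one half extends to second order. Consider a memoryless pair whose single-letter information density has variance $\mathsf v>0$. Fix $\epsilon\in(0,1)$ and $\Lambda>0$. The largest $M$ with $P_e\le\epsilon$ and $L\le\Lambda$ satisfies
$$\log M=\tfrac12\Big(nI(X;Y)+\sqrt{n\mathsf v}\,\Phi^{-1}(\epsilon)\Big)+O(\log n),$$
where $\Phi$ is the standard normal distribution function. Indeed, by the Berry–Esseen theorem, Theorems 3.2 and 3.3 apply with $\delta=n^{-1/2}$ and $\eta\ge n^{-1/2}$ respectively, at thresholds $\gamma=nI(X;Y)+\sqrt{n\mathsf v}\,\Phi^{-1}(\epsilon)+O(1)$.

## IV. Zero-Knowledge Decoding, I.I.D. Case

Section III makes no promise about the transmitted codeword. A party holding a poor copy might use the hash to restore the original. We now rule this out as well.

Throughout this section, the codeword symbols are i.i.d. and the channel is memoryless, with single-letter joint law $p(x,y)$. Let $V$ be the connected component containing $(X,Y)$ in the bipartite graph with edges $\{(x,y):p(x,y)>0\}$. It is a function of $X$ alone and also of $Y$ alone. Its entropy $H(V)$ is the Gács–Körner common information [21]. For example, $V$ is constant for binary symmetric and erasure channels with parameter in $(0,1)$.

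Let $L^*_{\rm zk}(M,n,\epsilon)$ be the infimum of $L_{\rm zk}$ over $(M,n)$ codes with $P_e\le\epsilon$.

*Theorem 4.1:* (Coding Theorem With Zero-Knowledge Decoding) Suppose that $I(X;Y)>0$.

(i) $C_{\rm zk}=H(V)/2$.

(ii) Suppose that $V$ is constant, and fix $\epsilon\in(0,1)$ and $0<R<I(X;Y)/2$. There are constants $c_1,c_2,M_0>0$ such that
$$c_1\frac{(\log M)^2}{n}\le L^*_{\rm zk}(M,n,\epsilon)\le c_2\frac{(\log M)^2}{n}\qquad\text{whenever }M_0\le M\le e^{nR}.$$
Moreover, for $M_n\to\infty$, a sequence of $(M_n,n)$ codes with $P_e\to0$ and $L_{\rm zk}\to0$ exists if and only if $\log M_n=o(\sqrt n)$.

*Remark 4.1:* For $I(X;Y)/2<R<I(X;Y)$, Theorems 3.2 and 3.3, together with (2), give $L^*_{\rm zk}(\lceil e^{nR}\rceil,n,\epsilon)=e^{n(2R-I(X;Y))+o(n)}$. For constant $V$, the least leakage therefore jumps from linear to exponential in $n$ at half the mutual information.

### A. Achievability

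Choose $f:\mathcal X\to[-1,1]$ and $g:\mathcal Y\to[-1,1]$ such that
$$\mathbb Ef(X)=0,\qquad\theta\triangleq\mathbb Ef(X)g(Y)>0,\qquad\alpha\triangleq\max_y\big|\mathbb E[f(X)|Y=y]\big|<1.$$
Such functions exist when $I(X;Y)>0$. Take a pair with $p(x_0,y_0)>p(x_0)p(y_0)$, and put $f(x)=\frac12(1\{x=x_0\}-p(x_0))$ and $g(y)=1\{y=y_0\}$. Define also
$$\nu\triangleq\max_y\operatorname{Var}(f(X)|Y=y),\qquad C_\theta\triangleq\log2-h\Big(\frac{1-\theta}2\Big).$$

*Theorem 4.2:* (Achievability) For every $\epsilon>0$ there are $R_0,M_0>0$ such that, whenever $M_0\le M\le e^{nR_0}$, some $(M,n)$ code with a separate hash has
$$P_e\le\epsilon,\qquad L_{\rm zk}\le\Big(\frac{\nu}{2(1-\alpha^2)C_\theta^2}+\epsilon\Big)\frac{(\log M)^2}n.$$

Let $\Gamma_1,\dots,\Gamma_m$ be pairwise anticommuting, traceless Hermitian unitaries in dimension $d=2^{\lceil m/2\rceil}$, such as the Jordan–Wigner Pauli strings. For $\mathbf a\in\mathbb R^m$, put $\Gamma(\mathbf a)=\sum_ia_i\Gamma_i$. Then
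$$\Gamma(\mathbf a)^2=\|\mathbf a\|^2\mathbb 1,\qquad\operatorname{tr}\big(\Gamma(\mathbf a)\Gamma(\mathbf b)\big)=d\,\mathbf a\cdot\mathbf b.$$
We need an uncertainty relation for many such systems that holds for entangled states.

*Lemma 4.1:* For $m\ge2$, $t\ge1$ and every state $\tau$ on $(\mathbb C^d)^{\otimes t}$,
$$\sum_{i_1,\dots,i_t\in[m]}\big(\operatorname{tr}[\tau\,(\Gamma_{i_1}\otimes\cdots\otimes\Gamma_{i_t})]\big)^2\le(4\sqrt m)^t.$$

*Proof:* See Appendix III. ■

Estimates of this order are known for Majorana monomials of fixed degree [22]. We need uniformity in $t$, and obtain it by partial transposition, a device used for multiplicativity bounds in [23].

*Proof of Theorem 4.2:* Fix a small $\zeta>0$. Choose $\theta'\in(0,\theta)$ and $r>0$ with
$$(1+\zeta)(C_{\theta'}-r)>C_\theta,\tag{14}$$
and then $\delta\in(0,1/2)$ with $h(\delta)<r$. Put
$$k=\Big\lceil\frac{(1+\zeta)\log M}{C_\theta}\Big\rceil,\qquad m=\lfloor n/k\rfloor.$$
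Taking $M_0$ large and $R_0$ small makes both $k$ and $m$ as large as we wish. Note that $M\le e^k$.

**Encoding:** By the Gilbert–Varshamov bound, for large $k$ there is a binary linear code $\mathcal T$ of length $k$, with minimum distance at least $\delta k$ and at least $2^ke^{-rk}$ words. Regard its words as subsets of $[k]$. Write its dual code as $\mathcal S\subseteq\{\pm1\}^k$. Then $|\mathcal S|\le e^{rk}$, and a uniform $\mathbf S\in\mathcal S$ satisfies
$$\mathbb E\prod_{j\in T}S_j=1\{T\in\mathcal T\}.\tag{15}$$

Split the first $km$ symbols of a codeword $\mathbf x$ into $k$ blocks of length $m$. Let $\mathbf a_j$ be $m^{-1/2}$ times the vector of values of $f$ on block $j$, so that $\|\mathbf a_j\|\le1$. The hash of $\mathbf x$ is
$$\rho_{\mathbf x}=\mathbb E_{\mathbf S}\bigotimes_{j=1}^k\frac{\mathbb 1+S_j\Gamma(\mathbf a_j)}d.\tag{16}$$
In other words, A draws a fresh mask $\mathbf S$ for each codeword, prepares a product state, and discards the mask.

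**Decoding:** Form vectors $\mathbf b_j$ from $\mathbf y$ and $g$ in the same way. For each stored hash, measure block $j$ with the operators $(\mathbb 1\pm\Gamma(\mathbf b_j))/2$, obtaining a sign $O_j$. The hash passes if $\mathbf s\cdot\mathbf O\ge\theta'k$ for some $\mathbf s\in\mathcal S$. The decoder outputs the unique passing index if there is one, and $0$ otherwise.

**Analysis of the Probability of Error:** Given the codeword, the mask and $\mathbf y$, the signs $O_j$ are independent with means $S_j\,\mathbf a_j\cdot\mathbf b_j$. Now average over the signals. For the transmitted codeword, the products $S_jO_j$ are i.i.d. signs with mean $\theta$. For any other codeword, $\mathbf O$ is uniform, because $\mathbb E\mathbf a_j=0$. The Hoeffding and Chernoff bounds give
$$P_e\le e^{-k(\theta-\theta')^2/2}+Me^{-k(C_{\theta'}-r)}.$$
By (14), this tends to zero as $M\to\infty$.

**Leakage of an Untransmitted Codeword:** For a unit vector $\psi$, (15) and (16) give
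$$\ell(\mathbf x)\triangleq d^k\langle\psi|\rho_{\mathbf x}|\psi\rangle=1+\sum_{T\in\mathcal T\setminus\{\emptyset\}}\ \sum_{\mathbf i\in[m]^T}\Big(\prod_{j\in T}a_{j,i_j}\Big)\langle\psi|\textstyle\bigotimes_{j\in T}\Gamma_{i_j}|\psi\rangle,$$
with identity operators on the blocks outside $T$. Under $p(\mathbf x)$, the monomials $\prod_{j\in T}a_{j,i_j}$ are centered and mutually orthogonal. Their second moments are at most $m^{-|T|}$. Thus $\mathbb E\ell=1$, and for $m\ge16$,
$$D(p_\psi\|p)\le\operatorname{Var}\ell\le\sum_{T\in\mathcal T\setminus\{\emptyset\}}\Big(\frac4{\sqrt m}\Big)^{|T|}\le2^k\Big(\frac4{\sqrt m}\Big)^{\delta k},\tag{17}$$
where the second inequality is Lemma 4.1, applied to the reduced state of $\psi$ on the blocks in $T$.

For large $m$ we have $2e(4/\sqrt m)^\delta\le m^{-\delta/4}$. By Lemma 2.1(iv) and $M\le e^k$, the accessible informations of all untransmitted codewords then sum to at most $m^{-\delta k/4}$. For large $k$, this is at most $1/m$.

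**Leakage of the Transmitted Codeword:** Condition on $\mathbf Y=\mathbf y$. The codeword symbols remain independent. The mask is independent of them, so conditioning on it can only increase the mutual information. Given the mask, Lemma 2.1(v) reduces the problem to one block, with state $(\mathbb 1+s\Gamma(\mathbf a))/d$.

For a measurement $\{F_z\}$ with nonzero operators, put
$$\pi_z=\frac{\operatorname{tr}F_z}d,\qquad(\mathbf e_z)_i=\frac{s\operatorname{tr}(F_z\Gamma_i)}{\operatorname{tr}F_z}.$$
Then $\Pr(z|\mathbf a)=\pi_z(1+\mathbf e_z\cdot\mathbf a)$ and $\sum_z\pi_z\mathbf e_z=0$. Also $\|\mathbf e_z\|\le1$, because $\Gamma(\mathbf u)$ has norm one for every unit vector $\mathbf u$.

Let $\bar{\mathbf a}=\mathbb E[\mathbf a|\mathbf y]$, and write
$$u_z=\mathbf e_z\cdot\bar{\mathbf a}\in[-\alpha,\alpha],\qquad\xi_z=\mathbf e_z\cdot(\mathbf a-\bar{\mathbf a}).$$
The variable $\xi_z$ is a sum of independent centered terms, the $i$th bounded by $2|(\mathbf e_z)_i|/\sqrt m$. Hence $\mathbb E\xi_z^2\le\nu/m$ and $\mathbb E\xi_z^4\le48/m^2$. The information obtained about the block is
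$$
\begin{aligned}
\sum_z\pi_z(1+u_z)\,\mathbb E\,\phi\Big(1+\frac{\xi_z}{1+u_z}\Big)
&\le\sum_z\pi_z\Big(\frac{\mathbb E\xi_z^2}{2(1+u_z)}+\frac{\mathbb E|\xi_z|^3}{2(1-\alpha)^2}\Big)&&(18)\\
&\le\frac{\nu}{2m(1-\alpha^2)}+O(m^{-3/2}),&&(19)
\end{aligned}
$$
where (18) uses $\phi(1+t)\le(t^2+|t|^3)/2$ for $t\ge-1$. Step (19) uses $1/(1+u_z)\le(1-u_z)/(1-\alpha^2)$ and $\sum_z\pi_zu_z=0$.

Applying Lemma 2.1(v) across the codewords, we conclude that
$$L_{\rm zk}\le\frac km\Big(\frac\nu{2(1-\alpha^2)}+O(m^{-1/2})+\frac1k\Big).$$
Finally, $k/m\le(1+1/m)k^2/n$. The claim follows by taking $\zeta$ small and then $k,m$ large. ■

*Remark 4.2:* If $|f|\le1/2$, the analysis of the transmitted codeword uses only the conditional independence of its symbols. Its leakage therefore stays $O((\log M)^2/n)$ even if B holds any number of further copies, obtained through any memoryless channels.

### B. Converse

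Let $\mathbf V$ be the sequence of common parts of $\mathbf X(W)$ and $\mathbf Y$.

*Theorem 4.3:* (Converse) There is a constant $c$, depending only on $p(x,y)$, such that every $(M,n)$ code satisfies
$$I(\mathbf Y;U\,|\,W,\mathbf V)\le c\sqrt{nL_{\rm zk}}.$$

*Proof:* Write $\mathbf X=\mathbf X(W)$. Let $\mathbf Y^{-j}$ be $\mathbf Y$ without its $j$th symbol, and let $p_{\min}$ be the least positive value of $p(x,y)$. For fixed $w$, $j$ and $\mathbf y^{-j}$, define
$$\omega_x=\mathbb E\big[\rho_{\mathcal C_X}\,\big|\,W=w,X_j=x,\mathbf Y^{-j}=\mathbf y^{-j}\big],\qquad\omega^y=\sum_xp(x|y)\,\omega_x.$$
Conditioning additionally on $Y_j$ does not change $\omega_x$. With $y=y_j$, put
$$\chi_{w,j}(\mathbf y)=\sum_xp(x|y)\,\|\omega_x-\omega^y\|^2_{\omega^y},\qquad\bar\chi=\frac1n\sum_j\mathbb E\,\chi_{W,j}(\mathbf Y),$$
where terms with $p(x|y)=0$ are omitted. We show that the leakage is at least quadratic in $\bar\chi$, while $I(\mathbf Y;U|W,\mathbf V)$ is at most linear in it.

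Step 1: Given $(w,\mathbf y)$, let B apply the PGM for the conditional ensemble of $\mathbf X$, obtaining $\hat{\mathbf X}$. The symbols $X_j$ are conditionally independent, so
$$L_{\rm zk}\ge I(\mathbf X;\hat{\mathbf X}|W,\mathbf Y)\ge\sum_jI(X_j;\hat X_j|W,\mathbf Y).\tag{20}$$
The average state of this ensemble is $\omega^y$. By (1) and bilinearity, the conditional law of $(X_j,\hat X_j)$ is
$$p(x|y)\,p(x'|y)\big(1+\langle\omega_x-\omega^y,\omega_{x'}-\omega^y\rangle_{\omega^y}\big).\tag{21}$$
The probability of $\{X_j=\hat X_j\}$ under (21) exceeds its probability under the product of the marginals by
$$\sum_xp(x|y)^2\|\omega_x-\omega^y\|_{\omega^y}^2\ge p_{\min}\,\chi_{w,j}(\mathbf y).$$
Pinsker's and Jensen's inequalities turn (20) into
$$L_{\rm zk}\ge2p_{\min}^2\,n\,\bar\chi^2.\tag{22}$$

Step 2: Fix a component $v$. For real functions $F$ on its input symbols, consider the quadratic form $\mathbb E[(F(X)-\mathbb E[F(X)|Y])^2\,|\,v]$. Because the component is connected, this form vanishes only on constants. By finite dimensionality, there is a constant $c_0$ such that, for all $v$ and $F$,
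$$\operatorname{Var}\big(\mathbb E[F(X)|Y]\,\big|\,v\big)\le c_0\,\mathbb E\big[(F(X)-\mathbb E[F(X)|Y])^2\,\big|\,v\big].\tag{23}$$
Summing over an orthonormal basis extends (23) to functions with values in a real inner product space.

Let $\bar\omega=\sum_yp(y|v)\omega^y$. Then
$$
\begin{aligned}
I(Y_j;U\,|\,w,v,\mathbf y^{-j})&\le\mathbb E\big[\|\omega^Y-\bar\omega\|_{\bar\omega}^2\,\big|\,v\big]&&(24)\\
&\le c_0\,\mathbb E\big[\|\omega_X-\omega^Y\|^2_{\bar\omega}\,\big|\,v\big]&&(25)\\
&\le\frac{c_0}{p_{\min}}\,\mathbb E\big[\|\omega_X-\omega^Y\|^2_{\omega^Y}\,\big|\,v\big],&&(26)
\end{aligned}
$$
where (24) follows from Lemma 2.1(ii), (25) from (23), and (26) from Lemma 2.1(iii) with $\bar\omega\ge p_{\min}\omega^y$.

Step 3: Given $(W,\mathbf V)$, the symbols $Y_j$ are independent. The chain rule and (26) therefore give
$$I(\mathbf Y;U|W,\mathbf V)\le\sum_jI(Y_j;U\,|\,W,V_j,\mathbf Y^{-j})\le\frac{c_0}{p_{\min}}\,n\bar\chi.\tag{27}$$
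Combining (22) and (27) proves the theorem with $c=c_0/(\sqrt2\,p_{\min}^2)$. ■

*Proof of Theorem 4.1:* We begin with (ii). If $V$ is constant, (3) and Theorem 4.3 give
$$(1-P_e)\log M-\log2\le c\sqrt{nL_{\rm zk}}.$$
This yields the lower bound for large $M$. It also shows that $\log M_n=o(\sqrt n)$ is necessary.

Theorem 4.2 gives the upper bound for $\log M\le nR_0$. Letting $\epsilon$ decrease slowly in that theorem shows that $\log M_n=o(\sqrt n)$ is sufficient. In the remaining range $nR_0\le\log M\le nR$, a large $M_0$ forces $n$ to be large. Apply Theorem 3.2 with $\delta=\epsilon/2$ and $\gamma=nr$, where $2R<r<I(X;Y)$. It gives $P_e\le\epsilon$ and $L\le1$. By (2), $L_{\rm zk}=O(n)$, which is $O((\log M)^2/n)$ in this range.

For achievability in (i), let $0<R<H(V)/2$. Apply the construction of Theorem 3.2 to the common parts of the codewords, which the decoder sees through a noiseless channel. Then $P_e\to0$, and $L\to0$ by (9) and Lemma 2.1(v). The hash of the transmitted codeword is determined by $\mathbf Y$, so $L_{\rm zk}=L$.

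For the converse in (i), consider codes of rate $R>0$ with $P_e\to0$ and $L_{\rm zk}\to0$. Keep the hash, and build a decoder that sees only $\mathbf V$. It draws $\mathbf Y'$ from $\prod_jp(y_j|v_j)$ and runs the original decoder on $\mathbf Y'$. Let $\eta_n$ be its success probability.

The relative entropy between the joint states of $(W,\mathbf Y,U)$ and $(W,\mathbf Y',U)$ equals $I(\mathbf Y;U|W,\mathbf V)$. Data processing to the indicator of success gives
$$(1-P_e)\log\frac1{\eta_n}-\log2\le I(\mathbf Y;U|W,\mathbf V).$$
By Theorem 4.3, $\eta_n\ge e^{-o(n)}$.

The information density of the channel $\mathbf X\mapsto\mathbf V$ is $-\log p(\mathbf V)$. For any $r>H(V)$, it exceeds $nr$ with exponentially small probability. Apply (10) to this channel and the new decoder. The PGM in (10) depends only on the hash and the codeword law, so (4) then applies to the original code. We obtain
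$$L_{\rm zk}\ge L\ge e^{n(2R-r)-o(n)}.$$
Hence $2R\le r$. Letting $r\downarrow H(V)$ completes the proof. ■

### C. Binary Symmetric Case

Let $X$ be uniform on $\{\pm1\}$, and let the channel have crossover probability $(1-\theta)/2$, where $0<\theta<1$. Its Shannon capacity is $C_\theta$. The preceding theorems give $C_{\rm priv}=C_\theta/2$ and $C_{\rm zk}=0$. We now bound the constant in the square-root law.

*Theorem 4.4:* Let $M_n\to\infty$ with $\log M_n=o(n)$. Every sequence of $(M_n,n)$ codes with $P_e\to0$ satisfies
$$\liminf_{n\to\infty}\frac{nL_{\rm zk}}{(\log M_n)^2}\ge\frac{2(1-\theta^2)^2}{\theta^4},$$
and some such sequence satisfies
$$\limsup_{n\to\infty}\frac{nL_{\rm zk}}{(\log M_n)^2}\le\frac1{2C_\theta^2}\le\frac2{\theta^4}.$$

*Proof:* For the upper bound, take $f(x)=x$ and $g(y)=y$ in Theorem 4.2. Then $\alpha=\theta$ and $\nu=1-\theta^2$. Let $\epsilon$ decrease slowly, and note that $C_\theta\ge\theta^2/2$.

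For the lower bound, we sharpen Steps 1 and 2 of the proof of Theorem 4.3. Write $\omega_{\pm1}=\bar\omega\pm\Delta$. Then
$$\omega^y=\bar\omega+\theta y\Delta,\qquad\chi_{w,j}(\mathbf y)=(1-\theta^2)\|\Delta\|_{\omega^y}^2.$$

Let $\varphi(x)=(x-\theta y)/\sqrt{1-\theta^2}$, which has mean zero and variance one under $p(x|y)$. The bracket in (21) equals $1+\chi\varphi(x)\varphi(x')$, with $\chi=\chi_{w,j}(\mathbf y)$. It is nonnegative and $\varphi(1)\varphi(-1)=-1$, so $\chi\le1$. The mutual information of (21) is
$$F(\chi)\triangleq\sum_{x,x'}p(x|y)p(x'|y)\,\phi\big(1+\chi\varphi(x)\varphi(x')\big).$$
The function $F$ does not depend on $y$. It is convex and increasing on $[0,1]$, and $F(\chi)=\chi^2/2+O(\chi^3)$. By (20) and Jensen's inequality,
$$L_{\rm zk}\ge nF(\bar\chi).\tag{28}$$

Next, for $|u|<1$ let $J(u)=-\frac{d^2}{du^2}H(\bar\omega+u\Delta)$. These states have a common support. In an eigenbasis of $\bar\omega+u\Delta$ on that support, with eigenvalues $\lambda_a$,
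$$J(u)=\sum_{a,b}|\Delta_{ab}|^2\,\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}\le\sum_{a,b}\frac{|\Delta_{ab}|^2}{\sqrt{\lambda_a\lambda_b}}=\|\Delta\|^2_{\bar\omega+u\Delta}.$$
The quotient is read as $1/\lambda_a$ when $\lambda_a=\lambda_b$. The inequality holds because the logarithmic mean dominates the geometric mean.

The function $J$ is convex. Indeed, $J(u)$ is the limit as $t\to0$ of $2t^{-2}D(\bar\omega+(u+t)\Delta\,\|\,\bar\omega+u\Delta)$, and relative entropy is jointly convex. Therefore
$$
\begin{aligned}
I(Y_j;U\,|\,w,\mathbf y^{-j})&=\frac12\int_0^\theta(\theta-u)\big(J(u)+J(-u)\big)\,du\\
&\le\frac{\theta^2}4\big(J(\theta)+J(-\theta)\big)\\
&\le\frac{\theta^2}{2(1-\theta^2)}\,\mathbb E\big[\chi_{w,j}(\mathbf Y)\,\big|\,\mathbf y^{-j}\big].
\end{aligned}
$$
Together with (3) and the first inequality of (27), this gives
$$\bar\chi\ge(1-o(1))\,\frac{2(1-\theta^2)}{\theta^2}\cdot\frac{\log M_n}n.$$
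The right side tends to zero. Substituting it into (28) and expanding $F$ proves the claim. ■

## V. Conclusion

Asymmetric codebooks were proposed so that one party could identify another's signals without learning them. When learning is measured by mutual information with what the decoder can extract, no classical hash achieves this, but quantum hashes do. For independent codewords, hiding all untransmitted signals costs exactly half the rate. In the memoryless case, hiding the transmitted signal as well leaves half the common information. If there is none, a square-root law applies.

Three questions remain open. We have not determined the exact constant in the square-root law at a fixed noise level. The hash of Section III is obtained by a probabilistic argument, and we give no efficient implementation of it. Finally, dependence between different codewords is outside our model.

## Appendix I
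## Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* (i) Apply the Hilbert–Schmidt Cauchy–Schwarz inequality to $\sigma^{1/4}E\sigma^{1/4}$ and $\sigma^{-1/4}\tau\sigma^{-1/4}$. Then use $\operatorname{tr}(E\sigma^{1/2}E\sigma^{1/2})\le\operatorname{tr}(E\sigma)$.

(ii) The sandwiched Rényi divergence is nondecreasing in its order and tends to $D$ at order one [24]. At order two it equals $\log\|\rho\|_\sigma^2=\log(1+\|\rho-\sigma\|_\sigma^2)$.

(iii) For $\varepsilon>0$, operator monotonicity gives
$$S\triangleq(\sigma+\beta\varepsilon\mathbb 1)^{-1/2}\le\beta^{-1/2}(\sigma'+\varepsilon\mathbb 1)^{-1/2}\triangleq S'.$$
Hence $\operatorname{tr}(S\tau S\tau)\le\operatorname{tr}(S'\tau S\tau)\le\operatorname{tr}(S'\tau S'\tau)$. Let $\varepsilon\downarrow0$.

(iv) Refining a measurement into rank-one operators cannot decrease $I(X;Z)$. After refinement, each posterior has the form $p_\psi$, and $I(X;Z)$ is the average of $D(p_\psi\|p)$.

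(v) This is known, see [25]. Write $I(X_1,\dots,X_k;Z)=\sum_jI(X_j;Z|X_1,\dots,X_{j-1})$. Given the earlier labels, the systems other than the $j$th are in a state that does not depend on $X_j$. The measurement therefore induces a measurement on system $j$ alone. □

*Lemma 2.2.* Fano's inequality and data processing bound the left side of (3) by $I(W;\mathbf Y,U)$. The message is independent of $\mathbf Y$, and it is also independent of $U$. Hence
$$I(W;\mathbf Y,U)\le H(\mathbf Y)+H(U)-H(\mathbf Y,U|W)=I(\mathbf Y;U|W).$$
The second inequality in (3) is data processing.

For (4), condition on $W=w$. Then $\mathbf Y$ and the codewords $\mathbf X(j)$, $j\ne w$, are mutually independent, and the law of $(\mathcal C_X,Z)$ is unchanged. Thus
$$I(\mathcal C_X^{-w};Z\,|\,\mathbf Y,W=w)\ge I(\mathcal C_X^{-w};Z)\ge\sum_{j\ne w}I(\mathbf X(j);Z).$$
Averaging over $w$ gives (4). □

## Appendix II
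## Proof of Lemma 3.1

Draw the $P_x$ independently from the unitarily invariant distributions on projectors of rank $r_x$. Fix a unit vector $\psi$, and put
$$\xi_x(\psi)=\Big(\|P_x\psi\|-\sqrt{r_x/N}\Big)^2.$$
This is zero if $r_x=N$. Otherwise, let $r=r_x$ and $\beta=r/N$. Then $\|P_x\psi\|^2$ is distributed as $T_1/(T_1+T_2)$, where $T_1$ and $T_2$ are independent unit-scale gamma variables of shapes $r$ and $N-r$.

For $t\in(0,1)$ and $\lambda=(t-\beta)/(t(1-t))$,
$$\mathbb Ee^{\lambda((1-t)T_1-tT_2)}=\Big(\frac t\beta\Big)^r\Big(\frac{1-t}{1-\beta}\Big)^{N-r}=e^{-ND(\beta\|t)}\le e^{-N(\sqrt t-\sqrt\beta)^2}.$$
Here $D(\beta\|t)$ is the binary relative entropy, and we used $D(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$. By Markov's inequality, this bounds $\Pr(\|P_x\psi\|^2\ge t)$ when $t\ge\beta$, and $\Pr(\|P_x\psi\|^2\le t)$ when $t\le\beta$.

Consequently $\Pr(\xi_x\ge s)\le2e^{-Ns}$, and integration gives $\mathbb Ee^{N\xi_x/2}\le3$. With $a=2\log(28K)$, independence and $K\le N$ yield
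$$\Pr\Big(\sum_x\xi_x(\psi)\ge a\Big)\le3^N(28K)^{-N}.\tag{II-1}$$

The unit sphere of $\mathbb C^N$ has a $K^{-1/2}$-net with at most $(3\sqrt K)^{2N}=(9K)^N$ points. By (II-1), the probability that $\sum_x\xi_x\ge a$ at some net point is at most $(27/28)^N<1$. Fix projectors for which this does not happen.

The function $\psi\mapsto(\sum_x\xi_x(\psi))^{1/2}$ is $\sqrt K$-Lipschitz. It is therefore at most $\sqrt a+1$ on the whole sphere. Since $a>6$, we have $(\sqrt a+1)^2\le2a=4\log(28K)$. □

## Appendix III
## Proof of Lemma 4.1

The operators $Z_i=\Gamma_i\otimes\Gamma_i$ are commuting Hermitian involutions. Let $J=\sum_iZ_i$. After reordering tensor factors, the sum in the lemma equals $\operatorname{tr}[(\tau\otimes\tau)J^{\otimes t}]$, where each $J$ acts on corresponding factors of the two copies of $\tau$.

Put $\lambda=m^{-1/2}$ and
$$\Omega=\frac12\Big(\prod_i(\mathbb 1+\lambda Z_i)+\prod_i(\mathbb 1-\lambda Z_i)\Big)=\Big(1-\frac1m\Big)^{m/2}\cosh\big(J\operatorname{artanh}\lambda\big).$$
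For $m\ge2$, the prefactor is at least $1/2$. Since $\cosh u\ge|u|$ and $\operatorname{artanh}\lambda\ge\lambda$, we have $|J|\le2\sqrt m\,\Omega$. Both sides are functions of $J$, so comparing eigenvalues gives
$$J^{\otimes t}\le(2\sqrt m)^t\,\Omega^{\otimes t}.\tag{III-1}$$

Let $\Gamma_S$ be the product of the $\Gamma_i$, $i\in S$, in increasing order. Then
$$\Omega=\sum_{|S|\text{ even}}\lambda^{|S|}\,\Gamma_S\otimes\Gamma_S.$$
Let $\Omega'$ be the partial transpose of $\Omega$ on the second factor. Transposition reverses the order of a product. Restoring the order of $|S|$ anticommuting factors produces the sign $(-1)^{|S|(|S|-1)/2}$. For even $|S|$, this equals $\mathrm i^{|S|}$, where $\mathrm i=\sqrt{-1}$. With the Hermitian involutions $Z_i'=\Gamma_i\otimes\Gamma_i^{\mathsf T}$, we obtain
$$\Omega'=\frac12\Big(\prod_i(\mathbb 1+\mathrm i\lambda Z_i')+\prod_i(\mathbb 1-\mathrm i\lambda Z_i')\Big),\qquad\|\Omega'\|\le(1+\lambda^2)^{m/2}\le\sqrt e.\tag{III-2}$$

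Finally, $\tau\otimes\tau^{\mathsf T}$ is a state. By (III-1) and (III-2),
$$\operatorname{tr}\big[(\tau\otimes\tau)J^{\otimes t}\big]\le(2\sqrt m)^t\operatorname{tr}\big[(\tau\otimes\tau^{\mathsf T})\,\Omega'^{\otimes t}\big]\le(2\sqrt{em})^t\le(4\sqrt m)^t.\qquad\square$$
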